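# The cost of generalized splitting with systematic-scan Gibbs moves

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the cost of generalized splitting grows with the dimension $n$ when its moves are systematic-scan Gibbs sweeps. For large deviations of a sum of iid variables with support $\{0,\dots,b\}$, we show that polynomial cost requires lines of descent that are $n^{3/2-o(1)}$ sweeps long. For the coin-tossing benchmark of Botev and Kroese, with regular levels, critical splitting factors and a fixed number of sweeps per move, we find the exact exponential growth rate of the required sample size. The rate is always positive, and it is determined by a scalar conservation law with a point source. With one sweep per move and a level at every integer, the sample size is $(31/27)^{n+o(n)}$ if all offspring start from their parent. The rate is strictly smaller if the offspring form a Markov chain. In both cases, shuffling the scan order before each sweep reduces the cost to $O(n^3\log^2 n)$ sweeps.

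**Keywords** Generalized splitting · Gibbs sampler · Scan order · Fixed effort · First-passage percolation · Hydrodynamic limit

## 1 Introduction

Splitting, which goes back to Kahn and Harris (1951), estimates a small probability by replicating the samples that reach each of a sequence of nested events. Botev and Kroese (2012) carried the idea over to static models. Their *generalized splitting* (GS) algorithm estimates $\ell=\mathbb P(S(\mathbf X)\ge\gamma)$ by running a short Markov chain from every point that reaches a level. The estimator is unbiased however slowly the chain mixes.

To compare GS with sequential Monte Carlo (SMC), they estimate the probability $2^{-n}$ that $n$ fair coins all show heads. In their Table 3, GS has a relative error of 2% at $n=100$. The fixed effort version (FE-GS), which restarts every move from the parent point, dies out from $n=60$ onwards. Does this experiment separate an efficient algorithm from an inefficient one?

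We answer the question for the systematic-scan Gibbs kernel. This is kernel (7) of their paper and the one used in their counting example; the kernel behind Table 3 is not named there. The results are as follows.

First, there is an obstruction for every large deviation of a sum of iid variables with support $\{0,\dots,b\}$. Whatever levels and splitting factors are fixed in advance, GS at polynomial cost dies out with high probability unless its lines of descent are $n^{3/2-o(1)}$ sweeps long (Proposition 3.1).

Second, for the coins we find the exact cost. With regular levels, critical splitting factors and a fixed number $m$ of sweeps per move, the estimator passes from useless to accurate at sample size $e^{nI+o(n)}$ (Proposition 4.1). The exponent $I$ has a variational formula and is always positive.

Third, chains beat restarts by an exponential factor (Proposition 6.1). The smallest exponent that restarts attain over regular levels is
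$$I_m=\log\Big(1+\frac{(m+1)^{m+1}}{(m+2)^{m+2}}\Big),\qquad I_1=\log\frac{31}{27},\qquad I_m\sim\frac1{em}.\tag{1}$$
With a level at every integer, the exponent for chains is strictly smaller and has order $m^{-2}$. These statements concern fixed splitting. For FE-GS we prove the same sufficient sample size as for restarts, and a weaker converse.

Finally, the scan order is to blame. With a level at every integer and a fresh random order for each sweep, both fixed splitting versions solve the coin problem at polynomial cost (Proposition 7.1).

The closest earlier comparison is that of Dau and Chopin (2022, Proposition 5). Their waste-free SMC keeps all states of each chain, as do GS and subset simulation (Au and Beck 2001). For a kernel that either stays put or samples exactly, they show that the asymptotic variance of standard SMC can grow exponentially while that of very long chains does not. The finite-sample guarantees of Schweizer (2012) and Le Fay et al. (2026) require enough steps at each level to overcome the relaxation time. Botev and L'Ecuyer (2020) bound the sampling error of GS by moments of its final population, and leave the growth of these moments aside. Exponential rates for the second moment of dynamic splitting in fixed dimension appear in Glasserman et al. (1998) and Dean and Dupuis (2009). We know of no earlier exact rate for splitting with a Gibbs kernel in growing dimension. Our rates describe typical runs, and not only their variance.

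The effect of scan order on mixing times is at most polynomial (Gaitonde and Mossel 2024). The state space with at most one tail is a known example of a slow systematic scan (Roberts and Rosenthal 2016; He et al. 2016). We show that splitting can turn the effect into an exponential one.

Section 2 fixes the algorithm and Sect. 3 proves the general lower bound. In Sect. 4 we reduce the coin problem to the entropy of a time-reversed process, which Sect. 5 computes using a solvable percolation model. Section 6 evaluates the exponents and treats fixed effort, and Sect. 7 treats shuffled sweeps.

## 2 Generalized splitting with Gibbs moves

Let $X_1,\dots,X_n$ be iid with a probability mass function $p$ whose support is $\{0,\dots,b\}$, and let $S(\mathbf x)=\sum_i x_i$. Write $f_\gamma$ for the law of $\mathbf X$ given $S(\mathbf X)\ge\gamma$. A *sweep* at level $\gamma$ redraws $x_1,\dots,x_n$, in this order, from their full conditional distributions under $f_\gamma$. A *move* consists of $m$ sweeps.

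**Algorithm 2.1** (GS with chains or restarts) The inputs are integer levels $0=\gamma_0<\dots<\gamma_T=\gamma$, numbers $s_0,\dots,s_{T-1}\ge1$ and a sample size $N$.

1. *Initialization.* Draw $N$ independent points from $f_0$, and set $t=0$.
2. *Splitting.* For each point $\mathbf x$, independently draw $\mathcal S\in\{\lfloor s_t\rfloor,\lceil s_t\rceil\}$ with mean $s_t$. Generate $\mathbf Y_1,\dots,\mathbf Y_{\mathcal S}$ by moves at level $\gamma_t$. In the *chain version*, $\mathbf Y_j$ is one move from $\mathbf Y_{j-1}$, with $\mathbf Y_0=\mathbf x$. In the *restart version*, the $\mathbf Y_j$ are independent moves from $\mathbf x$.
3. *Selection.* Keep the $N_{t+1}$ new points with $S\ge\gamma_{t+1}$. Increase $t$ by one, and return to Step 2 if $t<T$.
4. *Estimator.* Return $\widehat\ell=N_T/(N\prod_t s_t)$.

A sweep at level $0$ is an independent draw. Up to rounding in the first stage, the chain version is therefore Algorithm 3.1 of Botev and Kroese (2012).

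Since sweeps preserve $f_{\gamma_t}$, the mean measure of the starting points of the sweeps at level $\gamma_t$ is a multiple of $f_{\gamma_t}$. Hence, for any property of a sweep,
$$\mathbb E\,\#\{\text{sweeps at level }\gamma_t\text{ with the property}\}=\mathbb E\,\#\{\text{sweeps at level }\gamma_t\}\cdot\mathbb P_{\gamma_t}(\text{property}),\tag{2}$$
where $\mathbb P_{\gamma_t}$ refers to a single sweep started from $f_{\gamma_t}$.

The coordinates interact only through the *slack* $\sigma=S(\mathbf x)-\gamma_t$, which plays the part of the demon of Creutz (1983). The update at site $i$ draws $x_i'$ from $p$, conditioned on
$$\sigma_i=\sigma_{i-1}-x_i+x_i'\ge0.\tag{3}$$
A sweep thus transports a conserved quantity along the sites, while a change of level acts only at the end of the scan. This mismatch drives our lower bounds.

## 3 A lower bound for sums of bounded variables

Let $\mathcal C$ be the expected total number of sweeps. Let $M$ be the largest possible number of sweeps along one line of descent, so that $M\le m\sum_t\lceil s_t\rceil$.

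**Proposition 3.1** (Short lines of descent die out) *Fix $a\in(\mathbb EX_1,b]$. There are $C,c>0$, depending only on $p$ and $a$, such that both versions of Algorithm 2.1, with any inputs for which $\gamma\ge an$, satisfy*
$$\mathbb P(\widehat\ell>0)\le Cn^{3/2}\,\mathcal C\,\exp\{-c(n^3/M^2)^{1/5}\}.$$

*Proof* Put $R=(n^3/M^2)^{1/5}\le n^{3/5}$. We may assume that $R\ge1$ and that $n$ is large. Define
$$W(\mathbf x)=\sum_i w_ix_i,\qquad w_i=\frac{\min(i,n+1-i)}n,\qquad \bar w=\frac1n\sum_iw_i\ge\frac14 .$$
Fix $\mathbb EX_1<a_1<a_2<a_3<a$ and $\eta=(a_3-a_2)/16$. Call a sweep from $\mathbf x$ to $\mathbf x'$ at level $\gamma'$ *bad* in any of the following cases:

- (i) $|W(\mathbf x')-\bar wS(\mathbf x')|>\eta n$;
- (ii) $\gamma'<a_1n$ and $S(\mathbf x')>a_2n$;
- (iii) $a_1n\le\gamma'\le a_3n$ and $W(\mathbf x')-W(\mathbf x)>\eta n/M$.

Suppose that a line of descent reaches $\gamma$ without a bad sweep. Its last state generated at a level below $a_1n$ has $S\le a_2n$. Its last state generated at a level at most $a_3n$ has $S>a_3n$. By (i), $W$ increases between these states by at least $(a_3-a_2)n/4-2\eta n=2\eta n$. By (iii), it increases by at most $\eta n$, a contradiction. In view of (2), it suffices to show that a stationary sweep is bad with probability at most $Cn^{3/2}e^{-cR}$.

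The law $f_{\gamma'}$ is exchangeable, and a transposition changes $W$ by at most $b$. Azuma's inequality for a random permutation therefore bounds the probability of (i) by $2e^{-cn}$. The probability of (ii) is at most $\mathbb P(S>a_2n)/\mathbb P(S\ge a_1n)\le Ce^{-cn}$, by Cramér's theorem.

For (iii), choose $\theta$ so that $p_\theta(x)\propto p(x)e^{\theta x}$ has mean $\gamma'/n$. Then $\theta$ lies in a fixed compact subset of $(0,\infty)$. Run (3) with $x_i$ iid from $p_\theta$ and an independent initial slack with $\mathbb P(\sigma_0=\sigma)\propto e^{-\theta\sigma}$, $\sigma\ge0$. Conditioning on $\sum_ix_i-\sigma_0=\gamma'$ recovers the stationary sweep. By the local limit theorem, this conditioning multiplies probabilities by at most $C\sqrt n$.

Without the conditioning, each update preserves the product law of $(x_i,\sigma)$. So $(\sigma_i)$ is a stationary Markov chain; let $\bar\sigma$ be its mean. Its jumps are at most $b$ in size. Its drift on $\{\sigma\ge b\}$ is at most $\mathbb EX_1-a_1<0$, and from every positive state it steps down by one with probability bounded below. The hitting time $\tau$ of zero thus satisfies $\mathbb E_\sigma\tau^2\le C(1+\sigma)^2$. Consequently the solution
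$$\chi(\sigma)=\mathbb E_\sigma\sum_{i<\tau}(\sigma_i-\bar\sigma)$$
of the Poisson equation obeys $|\chi(\sigma)|\le C(1+\sigma)^2$.

With $w_0=w_{n+1}=0$, summation by parts in (3) gives
$$W(\mathbf x')-W(\mathbf x)=\sum_{i=0}^n(w_i-w_{i+1})\sigma_i .$$
This is $1/n$ times the difference of the sums of $\sigma_i$ over two blocks of equal length. In case (iii), one block therefore has $|\sum(\sigma_i-\bar\sigma)|>\eta R^{5/2}\sqrt n/2$.

Outside an event of probability $Cne^{-cR}$, all $\sigma_i$ are at most $R$. The Poisson equation then writes each centered block sum as a term of size $O(R^2)$ plus a martingale, stopped when $\sigma_i>R$, with increments $O(R^2)$. By Azuma's inequality the deviation has probability at most $Ce^{-cR}$. □

Polynomial cost with a survival probability bounded below thus forces $M\ge cn^{3/2}/(\log n)^{5/2}$. When $m$ and the splitting factors are bounded, $M$ is only $O(n)$.

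## 4 The exponential cost of the coin problem

From now on $p$ is uniform on $\{0,1\}$, $\gamma=n$, and $m$ is fixed. Put $z_i=1-x_i$, and say that site $i$ holds a *particle* when $z_i=1$.

We index a level by its capacity $k=n-\gamma_t$, and write $k^-$ for the next smaller level. The letter $t$ will now denote scaled time. Let $A_k=\{\mathbf z:|\mathbf z|\le k\}$, where $|\mathbf z|=\sum_i z_i$. Let $\pi_k$ be uniform on $A_k$, and let $\ell_k=2^{-n}|A_k|$.

We use the *critical* splitting factors $s_k=\ell_k/\ell_{k^-}$, which are the values that a pilot run tries to estimate. Then $\widehat\ell/\ell=N_T/N$. With $\sigma=k-|\mathbf z|$ and a fair coin $B\in\{0,1\}$, the update (3) becomes
$$z_i'=\min(B,\sigma+z_i),\qquad \sigma'=(\sigma+z_i-B)_+.\tag{4}$$

Let $J_k$ be the number of moves from a parent to a typical offspring. For restarts $J_k=1$, and for chains $\mathbb P(J_k=j)=\mathbb P(\mathcal S\ge j)/s_k$, $j\ge1$. We call the levels *regular* if two conditions hold as $n\to\infty$.

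- (R1) For each $\varepsilon>0$, the factors $s_k$ with $k\ge\varepsilon n$ stay bounded.
- (R2) There is a function $q$ on $(0,\frac12)$, with $q$ and $1/q$ locally bounded, such that for $0<\kappa<\kappa'<\frac12$,
$$\frac mn\sum_{\text{levels }k\in(\kappa n,\kappa'n]}\mathbb EJ_k\longrightarrow\int_\kappa^{\kappa'}\frac{dy}{q(y)}.$$

We have $\ell_k/\ell_{k-1}\to(1-\kappa)/\kappa$ when $k/n\to\kappa\in(0,\frac12)$. Hence the *unit levels* $0,1,\dots,n$ are regular. So are the levels targeted by the adaptive pilot algorithm of Botev and Kroese: for fixed $\varrho\in(0,1)$, let $k^-$ be the largest integer with $\ell_{k^-}\le\varrho\ell_k$, or $0$ if there is none.

Condition (R1) bounds the gaps between levels when $k/n$ lies in a compact subset of $(0,\frac12)$. Together with $s_k\le|A_k|$, it also gives $\max_ks_k=e^{o(n)}$. The expected cost is therefore $Ne^{o(n)}$.

To define the exponent, introduce a flux $\psi$ and its dual $g$:
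$$\psi(\rho)=\frac{\rho}{1-2\rho},\qquad g(x,d)=\sup_{0\le\rho<1/2}\{\rho x-\psi(\rho)d\}=\tfrac12\big(\sqrt x-\sqrt d\,\big)_+^2 .\tag{5}$$
Define $K(t)$ by $\int_{1/4}^{K(t)}dy/q(y)=t$, with $K=0$ at earlier times if the integral converges at $0$. We consider only times with $K(t)<\frac12$. For $\varepsilon>0$ put $K^\varepsilon=(K-\varepsilon)_+$ and
$$F(t)=\sup_{r\ge0,\ t=t_0\ge\dots\ge t_r}\Big\{\sum_{j=0}^rK^\varepsilon(t_j)-\sum_{j=1}^rg(1,t_{j-1}-t_j)\Big\},\tag{6}$$
$$G(x,t)=\sup_{v\le t}\{F(v)-g(x,t-v)\},\qquad 0\le x\le1.\tag{7}$$
Let $\rho^\varepsilon=-\partial_xG$ and $\rho=\lim_{\varepsilon\downarrow0}\rho^\varepsilon$; the limit exists by Lemma 5.1. This is the Hopf–Lax construction for the equation
$$\partial_t\rho+\partial_x\psi(\rho)=K'(t)\,\delta_0$$
on the unit circle. With $H(y)=-y\log y-(1-y)\log(1-y)$, set
$$I(t)=H(K(t))-\int_0^1H(\rho(x,t))\,dx,\qquad I=\sup_tI(t).\tag{8}$$

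**Proposition 4.1** (Critical sample size) *Consider either version of Algorithm 2.1 for the coin problem, with fixed $m$, regular levels and critical splitting factors. If $\liminf n^{-1}\log N>I$, then $\widehat\ell/\ell\to1$ in probability. If $\limsup n^{-1}\log N<I$, then $\widehat\ell/\ell\to0$ in probability.*

The proof follows a successful line of descent backwards, as in the size-biasing method of Lyons et al. (1995). It then truncates a likelihood ratio at its typical size, as Chatterjee and Diaconis (2018) do for importance sampling.

Define the *reversed process* by $\mathbf Z^{(0)}=\mathbf 0$, and obtain $\mathbf Z^{(k)}$ from $\mathbf Z^{(k^-)}$ by $mJ_k$ sweeps at level $k$ in the order $n,\dots,1$. The $J_k$ are independent of each other and of the coins. Let $\nu_k$ be the law of $\mathbf Z^{(k)}$, and let $h_k=\nu_k/\pi_k$.

Let $Q_k(\mathbf z,\mathbf z')$ be the expected number of offspring at $\mathbf z'\in A_{k^-}$ of a point $\mathbf z$ at level $k$. Each single-site update is a symmetric matrix on $A_k$, so the transpose of a sweep is the reversed sweep. Since $s_k\pi_k=\pi_{k^-}$ on $A_{k^-}$,
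$$\pi_k(\mathbf z)\,Q_k(\mathbf z,\mathbf z')=\pi_{k^-}(\mathbf z')\,\mathbb P(\mathbf Z^{(k)}=\mathbf z\mid\mathbf Z^{(k^-)}=\mathbf z').$$
It follows that $h_k=Q_kh_{k^-}$. Multiplying over the levels, we also get, for any sets $E_k$,
$$\mathbb E\,\#\{\text{final points whose ancestor at each level }k\text{ is in }E_k\}=N\,\mathbb P(\mathbf Z^{(k)}\in E_k\text{ for all }k).\tag{9}$$

The main step is the following result, which is proved in Sect. 5.

**Proposition 4.2** (Entropy of the reversed process) *Under the assumptions of Proposition 4.1, let $k$ be levels with $k/n\to K(t)\in(0,\frac12)$. Then, in probability,*
$$-\frac1n\log\nu_k(\mathbf Z^{(k)})\to\int_0^1H(\rho(x,t))\,dx .$$

*Proof of Proposition 4.1* Since $|A_k|=e^{nH(K(t))+o(n)}$, Proposition 4.2 says that $n^{-1}\log h_k(\mathbf Z^{(k)})\to I(t)$.

Suppose that $N\le e^{n(I-2\delta)}$ for some $\delta>0$. Choose $t$ with $I(t)>I-\delta$ and levels $k$ with $k/n\to K(t)$. Put $\mathcal B=\{h_k>e^{n(I-\delta)}\}$. The expected number of points in $\mathcal B$ at level $k$ is $N\pi_k(\mathcal B)\le e^{-\delta n}$, by Markov's inequality. By (9), the points outside $\mathcal B$ have $o(N)$ final descendants in expectation. Hence $N_T/N\to0$.

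Suppose next that $N\ge e^{n(I+3\delta)}$. Choose finitely many densities in $(0,\frac12)$, and *test levels* whose ratios to $n$ converge to them. Because $n^{-1}\log|A_k|-H(\min(k/n,\frac12))\to0$ uniformly, we can arrange that $\ell_k/\ell_{k'}\le e^{\delta n}$ for all $k$ and large $n$. Here $k'$ is the largest test level not above $k$, or $0$ if there is none.

Put $E_k=\{h_k\le e^{n(I+\delta)}\}$ at test levels and $E_k=A_k$ elsewhere. The probability in (9) then tends to one. Define $\varphi_0=1$ and $\varphi_k=1_{E_k}Q_k\varphi_{k^-}$. We have $\varphi_k\le h_k$ and $\max\varphi_k\le s_k\max\varphi_{k^-}$. Thus $\varphi_k\le y:=e^{n(I+2\delta)}$ at every level.

Let $\mu_k'$ put mass $1/N$ on each point at level $k$ whose ancestry, itself included, has stayed in these sets. Then $\mu'_k(\varphi_k)$ is a martingale as $k$ decreases, with mean tending to one. By the Cauchy–Schwarz inequality, its increment at level $k$ has conditional variance at most
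$$\frac{2s_k}N\,\mu'_k(Q_k\varphi_{k^-}^2)\le\frac{2s_ky}N\,\mu'_k(\varphi_k).\tag{10}$$
The initial sample contributes variance at most $y/N$. Therefore
$$\operatorname{Var}\mu_0'(1)\le\frac yN\Big(1+2\sum_ks_k\Big),\tag{11}$$
which tends to zero. The remainder $N_T/N-\mu'_0(1)$ is nonnegative and has mean tending to zero. Hence $N_T/N\to1$. □

## 5 The reversed process as first-passage percolation

Relabel the sites so that reversed sweeps run from left to right. By (4), the slack acts as a carrier. It picks up each particle that it meets and, when not empty, drops one at each site with probability $\frac12$. At each change of level it receives $k-k^-$ new particles.

Fix $\varepsilon\in(0,\frac12)$ and shift time so that $K(0)=\varepsilon$. After the sweeps at the first level $k\ge\varepsilon n$, erase all particles, including those in the carrier. Continue with the same coins and the same deliveries. Both outputs in (4) are nondecreasing in $\sigma+z_i$. This *truncated process* therefore lies below the original one, and differs from it at no more than $\varepsilon n+O(1)$ sites.

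Number its sweeps $u=1,2,\dots$. Let $B_u(i)$ be the coins and $Z_u(i)$ the configuration after sweep $u$. Let $n_u$ be the number of particles during that sweep, the carrier included. By (R1), (R2) and the law of large numbers for the $J_k$,
$$n_u=nK^\varepsilon(u/n)+o(n).$$
Here and below, $o(n)$ terms are in probability and uniform over $u\le nt$, for any fixed $t$ with $K(t)<\frac12$. If $k/n\to K(t)>\varepsilon$, the last sweep $U$ at level $k$ satisfies $U/n\to t$. It is independent of the coins.

Let $V_u(i)$ be the sum of the carrier's loads on leaving site $i$ in sweeps $1,\dots,u$. For $i=0$ we use the load on entering site $1$. Then $V_0=0$ and $Z_u(i)=V_u(i-1)-V_u(i)$. Equation (4) and conservation of particles give
$$V_u(i)=\max\{V_{u-1}(i),\,V_u(i-1)-B_u(i)\},\qquad V_u(0)=n_u+V_{u-1}(n).\tag{12}$$

Define the passage times
$$\Gamma(i,v;i',u)=\min\Big\{\sum_{j=i+1}^{i'}B_{u_j}(j):\ v\le u_{i+1}\le\dots\le u_{i'}\le u\Big\}.$$
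This is directed first-passage percolation with fair Bernoulli horizontal weights and free vertical steps. Seppäläinen (1998) proved that the passage time across an $\lfloor nx\rfloor\times\lfloor nd\rfloor$ rectangle, divided by $n$, converges to $g(x,d)$.

The passage time is monotone in each of its four arguments. Comparison with a finite grid therefore gives the uniform version
$$\Gamma(i,v;i',u)=g(i'-i,u-v)+o(n).\tag{13}$$
For time windows shorter than the grid spacing, the upper bound comes from Hoeffding's inequality and a union bound over single rows.

**Lemma 5.1** (Hydrodynamic limit) *We have $V_u(i)=nG(i/n,u/n)+o(n)$ uniformly. Moreover:*

- *(a) $G$ is Lipschitz up to any time $t$ with $K(t)<\frac12$, and $G(0,t)-G(1,t)=K^\varepsilon(t)$.*
- *(b) For every $t$ and almost every $x$, $\rho^\varepsilon(x,t)<\frac12$ and $G$ has gradient $(-\rho^\varepsilon,\psi(\rho^\varepsilon))$ at $(x,t)$. Its one-sided partial derivatives are continuous at such a point.*
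- *(c) As $\varepsilon\downarrow0$, $\rho^\varepsilon(\cdot,t)$ increases almost everywhere to a limit with integral $K(t)$.*

*Proof* Iterating (12) gives
$$V_u(i)=\max\Big\{0,\ \max_{1\le v\le u}[V_v(0)-\Gamma(0,v;i,u)]\Big\},$$
$$V_u(0)=\max_{u=u_0>\dots>u_r\ge1}\Big\{\sum_{j=0}^rn_{u_j}-\sum_{j=1}^r\Gamma(0,u_j;n,u_{j-1}-1)\Big\}.$$
Choose $d_0>0$ with $g(1,d_0)>K(t)$. If $u_{j-1}-u_j\le nd_0$, then by (13) the $j$th passage time exceeds $n_{u_j}$. Deleting $u_j$ then increases the sum, because it also lengthens the window of the next passage. The same deletion applies to (6), where negative times can be dropped as well.

With probability tending to one, both maxima may thus be restricted to $r\le t/d_0$. On that range the scaled objectives converge uniformly, which proves the limit.

Write the sequences in (6) in terms of their gaps. The bound on $r$ then shows that $F$ is nondecreasing and Lipschitz. Hence $G(x,t)=\sup_{d\ge0}\{F(t-d)-g(x,d)\}$ is Lipschitz. Splitting off $t_0$ in (6) gives $G(0,t)=F(t)=K^\varepsilon(t)+G(1,t)$. This proves (a).

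For $x,d>0$, the function $g$ is $C^1$ with gradient $(\alpha,-\psi(\alpha))$, where $\alpha=\frac12(1-\sqrt{d/x})_+$. At a maximizer in (7), $\psi(\alpha)$ is at most the Lipschitz constant of $F$. So $t-v$ is locally bounded away from zero when $x>0$. Also, a maximizer can always be found in $[t-1,t]$.

Locally, $G$ is therefore the maximum of a compact family of $C^1$ functions with jointly continuous gradients. Its one-sided derivatives are then the extreme derivatives of the maximizing members (Danskin 1966). Wherever $G(\cdot,t)$ is differentiable, all maximizers share one value of $\alpha$, and hence one gradient. Since limits of maximizers are maximizers, (b) follows.

Erasing fewer particles gives a larger configuration, so $\rho^\varepsilon$ is monotone in $\varepsilon$ by the limit just proved. Part (a) gives the integral in (c). □

The density profile alone bounds the entropy only from above. For the lower bound we compare with a stationary process, using the path-crossing argument familiar from last-passage percolation (see Cator and Pimentel 2015). Kosygina (2001) proved entropy limits of this kind for other particle systems.

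**Lemma 5.2** (Comparison with independent sites) *Let $0<\alpha<\alpha'<\frac12$ and $0<\tau<t$. Suppose that the one-sided derivatives satisfy $-\partial_xG\le\alpha$ and $\partial_tG\le\psi(\alpha)$ on $[x_1,x_2]\times[t-\tau,t]$. Then there are iid $\mathsf{Ber}(\alpha')$ variables $Z^+(i)$, $nx_1<i\le nx_2$, such that with probability tending to one*
$$Z_U(i)\le Z^+(i)\quad\text{whenever}\quad x_1+2\tau\psi'(\alpha')\le i/n\le x_2 .$$
*The families obtained for disjoint intervals can be taken independent.*

*Proof* Condition on $U$. Consider the lattice rectangle with columns from $\lfloor nx_1\rfloor$ to $\lfloor nx_2\rfloor$ and rows from $U-\lfloor n\tau\rfloor$ to $U$. Run (4) in it with the same coins, starting from iid $\mathsf{Ber}(\alpha')$ sites. In each row the carrier enters with an independent load having $\mathbb P(\sigma=j)\propto(\alpha'/(1-\alpha'))^j$, whose mean is $\psi(\alpha')$.

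The joint weight of $(z_i,\sigma)$ depends only on $z_i+\sigma$, and (4) resamples the pair uniformly given this sum. The product law is therefore preserved; this is the discrete Burke property (Hsu and Burke 1976). Hence the top row $Z^+$ is iid $\mathsf{Ber}(\alpha')$. Disjoint intervals use disjoint coins, which gives the independence.

Let $V^+$ be the corresponding solution of the first recursion in (12). On the left and bottom sides, $V^+/n$ converges, up to an additive constant, to $L_{\alpha'}$, where $L_\alpha(x,t)=\psi(\alpha)t-\alpha x$.

From a top point with scaled position $(x,t)$, follow a maximizing term in the recursion until the path reaches the left or bottom side. By (13), any limit of the scaled endpoints for $V$ maximizes $G(P)-g((x,t)-P)$ over points $P$ of these two sides. For $V^+$, replace $G$ by $L_{\alpha'}$. By compactness, this holds uniformly in $x$.

Let $x\ge x_1+2\tau\psi'(\alpha')$. By (5), the unique maximizer for $L_\alpha$ is $P_\alpha=(x-\tau\psi'(\alpha),t-\tau)$, and likewise for $\alpha'$. By hypothesis, $G-L_\alpha$ is nondecreasing as we go down the left side and then right along the bottom. So no maximizer for $G$ precedes $P_\alpha$. The point $P_{\alpha'}$ lies strictly to the left of $P_\alpha$.

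With probability tending to one, for all $i$ in the stated range, the $V$-path from $(i-1,U)$ therefore meets the $V^+$-path from $(i,U)$. By (12), $V-V^+$ is nondecreasing backwards along a $V$-path and nonincreasing backwards along a $V^+$-path. Comparison at the meeting point gives
$$(V-V^+)_U(i-1)\le(V-V^+)_U(i),$$
which is $Z_U(i)\le Z^+(i)$. □

*Proof of Proposition 4.2* Fix a small $\delta>0$ and take $\varepsilon=\delta$. By Lemma 5.1(b) and compactness, finitely many disjoint intervals of total length at least $1-\delta$ have the following property. Each is the top side of a rectangle on which, for some $\alpha\in(0,\frac12)$,
$$\alpha-2\delta\le-\partial_xG\le\alpha,\qquad\partial_tG\le\psi(\alpha).$$
For each interval take $\alpha'\in(\alpha,\min(\alpha+\delta,\frac12))$. Shrink $\tau$ until $2\tau\psi'(\alpha')$ is at most $\delta$ times the length of the interval. Let $\mathbf Z'$ equal $Z^+$ on these intervals and zero elsewhere. Its coordinates are independent, and its mean profile is within $5\delta$ of $\rho(\cdot,t)$ in $L^1$.

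Where $Z_U\le Z^+$, the number of disagreements equals the difference of the particle counts. By Lemma 5.1, these differences total at most $3\delta n+o(n)$. The remaining sites and the truncation account for at most $3\delta n+o(n)$ more. With probability tending to one, $\mathbf Z^{(k)}$ and $\mathbf Z'$ thus differ at no more than $7\delta n$ sites.

Put $\mathcal H=\int_0^1H(\rho(x,t))\,dx$ and fix $\eta>0$. For small $\delta$, the law of large numbers places $\mathbf Z'$, with probability tending to one, in a set whose points have probabilities between $e^{-n(\mathcal H+\eta/3)}$ and $e^{-n(\mathcal H-\eta/3)}$. Also, a Hamming ball of radius $7\delta n$ has at most $e^{n\eta/3}$ points.

Two facts follow. First, $\mathbf Z^{(k)}$ lies with probability tending to one in a set of at most $e^{n(\mathcal H+\eta)}$ points, so
$$\mathbb P\big(\nu_k(\mathbf Z^{(k)})<e^{-n(\mathcal H+2\eta)}\big)\to0 .$$
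Second, with probability tending to one it avoids any given set of at most $e^{n(\mathcal H-\eta)}$ points, because $\mathbf Z'$ avoids the Hamming neighborhood of that set. Apply this to $\{\nu_k\ge e^{-n(\mathcal H-\eta)}\}$. □

## 6 Chains, restarts and fixed effort

**Proposition 6.1** (Value of the exponent) *Let $I$ be given by (8) and $I_m$ by (1).*

- *(a) For both versions and all regular levels, $I>0$.*
- *(b) For restarts, $I\ge I_m$ for all regular levels, with equality for unit levels.*
- *(c) For chains with unit levels, $\dfrac1{20000\,m^2}\le I\le\dfrac1{11\,m^2}<I_m$.*

*Proof* Write $\kappa=K(t)$. Since $\int\rho\,dx=\kappa$, the number $I(t)$ is the integral of the relative entropy of $\mathsf{Ber}(\rho)$ with respect to $\mathsf{Ber}(\kappa)$. Pinsker's inequality and the $\chi^2$ bound give
$$2\Big(\int_0^1|\rho-\kappa|\,dx\Big)^2\le I(t)\le\frac{\int_0^1(\rho-\kappa)^2dx}{\kappa(1-\kappa)}.\tag{14}$$

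(a) Let $w(x)=\min(x,1-x)$. We have $\int_0^1w\rho^\varepsilon dx=\int_0^{1/2}[G(x,t)-G(x+\frac12,t)]\,dx$. Lemma 5.1(b) therefore gives
$$\Big[\int_0^1w\rho^\varepsilon\,dx\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\int_0^1w'\,\psi(\rho^\varepsilon)\,dx\,dt .$$
Suppose that $\psi(\rho)\le\Psi$ on $[t_1,t_2]$. Then the identity passes to the limit $\varepsilon\downarrow0$, and $\psi'=(1+2\psi)^2\le(1+2\Psi)^2$ on the relevant range.

Now use $\int w=\frac14$, $|w-\frac14|\le\frac14$, $\int w'=0$ and $|w'|=1$. With the left inequality in (14), this yields
$$K(t_2)-K(t_1)\le\big[2+4(1+2\Psi)^2(t_2-t_1)\big]\sqrt{I/2}.\tag{15}$$
If $I=0$, then $\rho(\cdot,t)=K(t)$ by (14). So (15) applies and makes $K$ constant, which is false.

(b) For unit levels $q=1/m$, and after a time shift $K^\varepsilon(t)=t_+/m$. Put $\rho_j=\psi^{-1}(j/m)=j/(m+2j)$. By (5),
$$\min_{d\ge0}\{jd/m+g(x,d)\}=x\rho_j .$$
Negative times can be dropped from (6), so we may replace $t_+$ by $t$ there and take the maximum with zero. The gaps can then be optimized separately, giving
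$$G(x,t)=\max_{j\ge0}\Big\{\frac{jt}m-\sum_{i<j}\rho_i-x\rho_j\Big\}.\tag{16}$$
Term $j+1$ exceeds term $j$ exactly when $t/m>(1-x)\rho_j+x\rho_{j+1}$. Let $\varepsilon\downarrow0$. When $\rho_j\le\kappa\le\rho_{j+1}$, the profile thus takes only the values $\rho_j$ and $\rho_{j+1}$. Hence $I$ is the largest gap between $H$ and its chords over the intervals $[\rho_j,\rho_{j+1}]$.

On the first interval the largest gap is
$$\max_\kappa\Big\{H(\kappa)-\kappa\frac{H(\rho_1)}{\rho_1}\Big\}=\log\big(1+e^{-H(\rho_1)/\rho_1}\big)=I_m\ge\frac1{e(m+2)+1}.\tag{17}$$
On any other interval it is at most
$$\frac{(\rho_2-\rho_1)^2}{8\rho_1(1-\rho_1)}=\frac{m^2}{8(m+1)(m+4)^2}\le\frac1{8(m+2)}.$$
So $I=I_m$ for unit levels.

For arbitrary regular levels, there is at most one level per integer. Hence $K(v)\le(\kappa-(t-v)/m)_+$ for $v\le t$. Formulas (6) and (7) are monotone in $K^\varepsilon$. If $\kappa<\rho_1$, comparison with (16) gives $0\le G(x,t)\le(\kappa-x\rho_1)_+$.

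Thus $\rho(x,t)=0$ for $x>\kappa/\rho_1$. Jensen's inequality gives $\int H(\rho)\,dx\le\kappa H(\rho_1)/\rho_1$, and (17) yields $I\ge I_m$.

(c) Here $q=1/(m\bar J)$, where $s=(1-\kappa)/\kappa$ and
$$\bar J=\frac{\mathbb E\,\mathcal S(\mathcal S+1)}{2s}=\frac1{2\kappa}+\frac{\operatorname{Var}\mathcal S}{2s}=(\lfloor s\rfloor+1)\Big(1-\frac{\lfloor s\rfloor}{2s}\Big).$$
The last expression is continuous and increasing in $s$. So $q$ is continuous and increasing in $\kappa$. Since $\operatorname{Var}\mathcal S\le\frac14$, we also have $16\kappa/(9m)\le q\le2\kappa/m$.

It follows that $K^\varepsilon$ is convex. As suprema over gaps of convex functions, $F$ and $G(x,\cdot)$ are convex too. By Lemma 5.1(b), $\rho^\varepsilon$ is then nondecreasing in time.

For $x<y$, the mass inside $[x,y]$, which is $G(x,t)-G(y,t)$, is therefore nondecreasing in time. So is the mass outside $[x,y]$. Their sum is $K^\varepsilon(t)$. Differentiating in $t$ and letting $\varepsilon\downarrow0$ gives, for almost all $x<y$,
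$$0\le\psi(\rho(x,t))-\psi(\rho(y,t))\le q(\kappa).\tag{18}$$

Let $\rho_-\le\kappa\le\rho_+$ be the essential bounds of $\rho(\cdot,t)$. By (18),
$$\rho_+-\rho_-\le q\,(1-2\rho_+)(1-2\rho_-)\le2\kappa(1-2\kappa)/m .$$
The variance of $\rho(\cdot,t)$ is at most $(\rho_+-\rho_-)^2/4$. So (14) gives
$$m^2I\le\max_{0<\kappa<1/2}\frac{\kappa(1-2\kappa)^2}{1-\kappa}=\frac{5\sqrt5-11}2<\frac1{11}.$$
By (17), $1/(11m^2)<I_m$.

For the lower bound take $K(t_2)=\frac14$ and $t_1=t_2-1$. By (18) we may use $\Psi=1$ in (15). Also,
$$K(t_2)-K(t_1)\ge\tfrac14\big(1-e^{-16/(9m)}\big)\ge\frac1{5m}.$$
Hence $I\ge2/(190m)^2$. □

The FE-GS algorithm uses restarts, but generates exactly $N$ offspring at each level. Each of the $N_k$ survivors at level $k$ receives $\lfloor N/N_k\rfloor$ offspring, and a uniformly chosen subset receives one more. Starting from $\widehat\ell_n=1$, it estimates the successive probabilities by $\widehat\ell_{k^-}=\widehat\ell_kN_{k^-}/N$.

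**Proposition 6.2** (Fixed effort) *Consider FE-GS for the coin problem, with fixed $m$ and regular levels, and let $I\ge I_m$ be the restart exponent of these levels. If $\liminf n^{-1}\log N>I$, then $\widehat\ell_0/\ell_0\to1$ in probability. If $\limsup n^{-1}\log N<I$, there are levels $k=k(n)$ such that $\min(\widehat\ell_0/\ell_0,\widehat\ell_k/\ell_k)\to0$ in probability.*

*Proof* Put $\omega_k=\widehat\ell_k/\ell_k$, and give each point at level $k$ the mass $\omega_k/N_k$. Each point at level $k^-$ then has mass $s_k\omega_k/N$. Each parent has $N/N_k$ offspring on average, so the weighted populations evolve in conditional mean by $Q_k$. Thus the weighted population at level $k$ has mean $\pi_k$, and (9), divided by $N$, holds for masses.

The offspring numbers are negatively correlated and have variances at most $1\le N/N_k$. Conditioning on them shows that (10) holds with an extra factor $\omega_k$. Stop the martingale when some $\omega_k$ exceeds $n^2$, which has probability at most $(n+1)/n^2$. The bound (11) is multiplied by $n^2$, and the first claim follows as before.

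For the second claim, let $k^-$ be the level of the set $\mathcal B$ in the proof of Proposition 4.1. When $\omega_k\ge1/n$, each point at level $k^-$ has mass at least $1/(nN)$. The probability that this happens and that some point lies in $\mathcal B$ is at most $nN\pi_{k^-}(\mathcal B)\to0$. The descendants of points outside $\mathcal B$ have expected final mass tending to zero. □

This converse is weaker than that of Proposition 4.1. It does not exclude a run in which an intermediate estimate collapses and the final one recovers.

*Example 6.1* (The published comparison) The FE-GS runs for $n=50,60,70$ in Table 3 of Botev and Kroese (2012) each spread $10^5$ samples over at most about twenty levels. This leaves several thousand points per level. The corresponding values of $(31/27)^n$ are about $1000$, $4000$ and $16000$. The breakdown observed at $n=60$ is consistent with these figures, although an asymptotic result proves nothing about a single $n$. Table 1 shows that extra sweeps help chains much more than restarts.

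**Table 1** Exponents for unit levels, from Proposition 6.1

| Sweeps per move $m$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Restarts, exact value rounded | 0.138 | 0.100 | 0.079 | 0.031 |
| Chains, upper bound | 0.091 | 0.023 | 0.011 | 0.001 |

## 7 Shuffled sweeps

**Proposition 7.1** (Polynomial cost after shuffling) *Consider either version of Algorithm 2.1 for the coin problem, with fixed $m$, unit levels and critical splitting factors. Let each sweep use an independent, uniformly random order. Then*
$$\operatorname{Var}(\widehat\ell/\ell)=O(n^2\log n/N).$$
*Relative root mean square error $\epsilon\in(0,1)$ costs $O(\epsilon^{-2}n^3\log^2n)$ sweeps in expectation.*

*Proof* The reversed process also uses shuffled sweeps, so $h_k(\mathbf z)$ depends only on $|\mathbf z|$. We show that $h_k\le4(n+1)$.

Number the sites in the order of a given sweep at level $k$. Iterating (4), the final slack is
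$$\sigma'=\max\Big\{k-\sum_{i=1}^nB(i),\ \max_{1\le j\le n}\sum_{i>j}\big(z_i-B(i)\big)\Big\},$$
which is nondecreasing in $\mathbf z$. In this numbering, the occupied sites form a uniform subset of their size. So $\sigma'$ is stochastically largest when the sweep starts with $|\mathbf z|=k$.

Put $\beta_k=\binom nk/|A_k|=\pi_k(\sigma=0)$. By stationarity, a sweep from any state therefore satisfies $\mathbb P(\sigma'\ge j)\le\pi_k(\sigma\ge j)/\beta_k$. Apply this to the last reversed sweep at level $k$. For $|\mathbf z|=k-j$,
$$h_k(\mathbf z)=\frac{\nu_k(\sigma=j)}{\pi_k(\sigma=j)}\le\frac{\pi_k(\sigma\ge j)}{\beta_k\,\pi_k(\sigma=j)}=\frac1{\beta_k\beta_{k-j}}.$$
The sequence $\beta_k$ is decreasing, and $\beta_{\lfloor n/2\rfloor}\ge(2n+2)^{-1/2}$. Hence $h_k\le2n+2$ for $k\le n/2$. For larger $k$ the bound grows by a factor of at most $\ell_k/\ell_{\lfloor n/2\rfloor}\le2$.

Now use (11) without truncation and with $y=4(n+1)$. Since $s_k\le(n+1)/k$, we have $\sum_ks_k=O(n\log n)$. The expected number of sweeps is $mN\sum_ks_k$. □

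## 8 Conclusions and open problems

With systematic sweeps, regular levels and a fixed number of sweeps per move, both versions of GS at critical splitting have exponential cost on the coin problem. Their successful lines of descent pass through unevenly filled configurations, which are exponentially rare under the level distributions. Chains have the smaller exponent because they spend more sweeps on each level, so the configurations are less uneven. Shuffling the scan removes the exponential cost at the price of one random permutation per sweep.

Three questions remain. We do not know whether lines of descent of length $n^{3/2+o(1)}$ suffice for polynomial cost, which would make Proposition 3.1 sharp. For FE-GS, a converse that involves only the final estimate is missing. For general input distributions our lower bound is only stretched exponential, and the exact rate is unknown.

## References

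Au, S.-K., Beck, J.L.: Estimation of small failure probabilities in high dimensions by subset simulation. Probab. Eng. Mech. **16**, 263–277 (2001)

Botev, Z.I., Kroese, D.P.: Efficient Monte Carlo simulation via the generalized splitting method. Stat. Comput. **22**, 1–16 (2012)

Botev, Z.I., L'Ecuyer, P.: Sampling conditionally on a rare event via generalized splitting. INFORMS J. Comput. **32**, 986–995 (2020)

Cator, E., Pimentel, L.P.R.: On the local fluctuations of last-passage percolation models. Stoch. Process. Appl. **125**, 538–551 (2015)

Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Ann. Appl. Probab. **28**, 1099–1135 (2018)

Creutz, M.: Microcanonical Monte Carlo simulation. Phys. Rev. Lett. **50**, 1411–1414 (1983)

Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)

Dau, H.-D., Chopin, N.: Waste-free sequential Monte Carlo. J. R. Stat. Soc. B **84**, 114–148 (2022)

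Dean, T., Dupuis, P.: Splitting for rare event simulation: a large deviation approach to design and analysis. Stoch. Process. Appl. **119**, 562–587 (2009)

Gaitonde, J., Mossel, E.: Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136 (2024)

Glasserman, P., Heidelberger, P., Shahabuddin, P., Zajic, T.: A large deviations perspective on the efficiency of multilevel splitting. IEEE Trans. Autom. Control **43**, 1666–1679 (1998)

He, B., De Sa, C., Mitliagkas, I., Ré, C.: Scan order in Gibbs sampling: models in which it matters and bounds on how much. In: Advances in Neural Information Processing Systems 29 (2016)

Hsu, J., Burke, P.J.: Behavior of tandem buffers with geometric input and Markovian output. IEEE Trans. Commun. **24**, 358–361 (1976)

Kahn, H., Harris, T.E.: Estimation of particle transmission by random sampling. National Bureau of Standards Applied Mathematics Series (1951)

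Kosygina, E.: The behavior of the specific entropy in the hydrodynamic scaling limit. Ann. Probab. **29**, 1086–1110 (2001)

Le Fay, Y., Chopin, N., Vihola, M.: On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352 (2026)

Lyons, R., Pemantle, R., Peres, Y.: Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Ann. Probab. **23**, 1125–1138 (1995)

Roberts, G.O., Rosenthal, J.S.: Surprising convergence properties of some simple Gibbs samplers under various scans. Int. J. Stat. Probab. **5**(1) (2016)

Schweizer, N.: Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382 (2012)

Seppäläinen, T.: Exact limiting shape for a simplified model of first-passage percolation on the plane. Ann. Probab. **26**, 1232–1250 (1998)
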